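# Extreme Order Statistics versus Smoothing: Minimax Rates for Maximizing a Regression Function under a Two-Sided Level-Set Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $\theta$ on $[0,1]^d$ is observed with i.i.d. additive errors at $n$ independent uniform points, and a point $\hat x$ is sought for which $\max\theta-\theta(\hat x)$ is small. We assume that $\theta$ is Hölder of order $\beta$ and that the set where $\theta$ is within $z$ of its maximum has volume of exact order $z^\tau$, with $\tau<d/\beta$. The constant defining the class is taken sufficiently large. For every log-concave error density in the domain of attraction of an extreme-value distribution, we find the minimax risk up to a constant factor. It is the smaller of two rates. One is the exact rate of the design point with the largest response. The other is attained by exponential weighting of an undersmoothed estimate of $\theta$. For normal errors the minimax rate is $(n\log n)^{-\beta/(2\beta+d)}$, which is faster than the rate for estimating a Hölder function at one point. A single randomized estimator achieves this last bound for every error distribution, without knowledge of that distribution, $\beta$, or $\tau$.

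*Key words and phrases:* concomitants of order statistics, global optimization from noisy samples, minimax rate, exponential weights, Hellinger distance.

## 1. Introduction

Let $\theta$ be a continuous function on $I=[0,1]^d$ with maximum $\theta^*$. We observe $Y_i=\theta(X_i)+\varepsilon_i$, $1\le i\le n$, where the $X_i$ are independent and uniform on $I$, and the $\varepsilon_i$ are i.i.d. and independent of the $X_i$. An operating point $\hat x$ must be chosen, at a loss of $\theta^*-\theta(\hat x)$.

The simplest choice is the design point with the largest response. Chen, Huang, and Huang [5] bound its loss, and that of the next few points, under a two-sided condition on the upper tail of $\theta(X)$ which they call Condition R. No smoothness enters this bound. They apply it to the best-$r$-points average and find a better rate than that of Müller's kernel method [16] for uniform errors, and a much worse one for normal errors. They give no lower bound. So the question behind their comparison remains: how small can the loss be made, and when is nothing gained by going beyond the best observed point?

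Later minimax theory has centered on the rate $n^{-\beta/(2\beta+d)}$ for estimating a function of smoothness $\beta$. Over a whole Hölder ball with normal errors, the optimal loss is of order $(\log n/n)^{\beta/(2\beta+d)}$, even for sequential designs; see Paquier et al. [18]. Wang, Balakrishnan, and Singh [21] impose a volume condition on the level sets of a reference function and let $\theta$ range over a neighborhood of it. They show that this helps sequential methods, but leaves the exponent unchanged for a random sample. Faster rates are known for smooth, strongly concave functions; see Akhavan, Gogolashvili, and Tsybakov [1]. Random search under noise is studied further by Chia and Glynn [6] and by Han, Feng, and Wang [12]. Carpentier and Valko [4] use a two-sided condition in a sequential problem without smoothness.

In this paper we determine the minimax rate under Condition R with exponent $\tau<d/\beta$, for log-concave errors in a domain of attraction. The answer differs from the theory of estimation in two ways.

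First, the best observed point can be rate optimal among all procedures. It can beat $n^{-\beta/(2\beta+d)}$ by a power of $n$ even when the errors have finite Fisher information. Thus the Hellinger modulus, which governs location problems with log-concave errors (Compton and Valiant [7] and Wang and Gao [20], following Donoho and Liu [9]), does not determine the rate here.

Second, where smoothing is needed, selection among many candidates lowers the risk. For normal errors the rate is $(n\log n)^{-\beta/(2\beta+d)}$, with the logarithm on the opposite side from its usual place. A rate of this form occurs, through polynomial approximation, in the work of Lepski, Nemirovski, and Spokoiny [15] on estimating $L_r$ norms. The mechanism here is different.

Section 2 states the results. Section 3 contains the facts needed about the error distribution. Section 4 explains the rates informally and lists what is left open. The theorems are proved in Section 5.

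## 2. The Main Results

Write $g=\theta^*-\theta$ and $V(z)=P(g(X_1)\le z)$. Let $X_{[i:n]}$ be the design point belonging to the $i$th smallest response. Fix $\tau>0$ and $M\ge1$.

**Condition R.** $M^{-1}z^\tau\le V(z)\le Mz^\tau$ for $0<z\le1$.

For $\beta>0$ put $k=\lceil\beta\rceil-1$. Let $\|\theta\|_\beta$ be the largest of the supremum norms of the partial derivatives of orders $0,\dots,k$ and the $(\beta-k)$-Hölder seminorms of those of order $k$. Let $\Theta$ consist of all $\theta$ with $\|\theta\|_\beta\le M$ that satisfy Condition R. Set

$$R_n=\inf_{\hat x}\sup_{\theta\in\Theta}E\,g(\hat x),\qquad \kappa=d/\beta,\qquad v_n=(n\log n)^{-1/(2+\kappa)}.$$

The infimum includes randomized estimators. Note that $1/(2+\kappa)=\beta/(2\beta+d)$. Unless stated otherwise, $n$ is large, and the positive constants $c$, $C$ and those implied by $\asymp$ may depend on $d,\beta,\tau,M$ and the error distribution. The symbol $M_0$ denotes a constant depending only on $d,\beta,\tau$.

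**Example 1.** If $g(x)\asymp|x-x_0|^\rho$, then $\tau=d/\rho$, and $\tau<\kappa$ means $\rho>\beta$. If $\theta$ falls off quadratically from a smooth ridge of dimension $j$, $1\le j<d$, then $\tau=(d-j)/2$, which is less than $\kappa$ for all $\beta\le2$. When $\beta\le1$, a nonempty class must have $\tau\le\kappa$, so the assumption $\tau<\kappa$ excludes only one value.

Let $F$ be the distribution function of $\varepsilon$, let $S=1-F$, and let $w\le\infty$ be its right endpoint. When $F$ has a density $f$, define

$$p(u)=\sup\{S(t):S(t+u)\le S(t)/2\},\qquad H^2(s)=\int\Big(\sqrt{f(y+s)}-\sqrt{f(y)}\Big)^2dy,$$

with $\sup\emptyset=0$. Thus $p(u)$ is the largest tail probability that a shift by $u$ can halve. It is nondecreasing in $u$. The two rates are

$$u_N=\inf\{u\in(0,1]:Nu^\tau p(u)\ge1\},\qquad s_n=\inf\{s>0:ns^\kappa H^2(s\log n)\ge\log n\},$$

where $N\ge1$ is real and $u_N=1$ if the first set is empty. For $f(y)>0$, also put $\ell(b,y)=\log\{f(y)/f(y+b)\}\in(-\infty,\infty]$.

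**Condition E.** (1) $f$ is log-concave and $F$ is in the domain of maximum attraction of an extreme-value distribution.

(2) For some $q\ge2$ and all $b,t\in(0,1]$, we have $H(b)\le Cb$ and $P(\ell(b,\varepsilon)>t)\le C(b/t)^q$.

Condition E(1) covers the uniform, normal, and double exponential distributions, the three cases compared in [5]. The first theorem gives the exact order of the loss of the best $r$ points, for every $r$.

**Theorem 1.** *Let $f$ be log-concave, let $|\theta|\le M$, and let Condition R hold. Then for all $1\le r<n$,*

$$\frac1r\sum_{i=1}^rE\,g(X_{[n-i+1:n]})\asymp u_{n/r},$$

*with constants depending only on $\tau$ and $M$.*

The next theorem is the main result.

**Theorem 2.** *Let $\tau<\kappa$ and $M\ge M_0$, and let Condition E(1) hold. Then*

$$R_n\asymp\min(u_n,s_n).$$

*In particular, $X_{[n:n]}$ attains the minimax rate if and only if $u_n=O(s_n)$.*

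The estimator that attains $s_n$ uses $f$, $\beta$, and $\tau$. The rate $v_n$ can be reached without any of them.

**Theorem 3.** (a) *There is a randomized estimator $\tilde x$, requiring no input other than the sample, such that*

$$\sup_{\theta\in\Theta}E\,g(\tilde x)\le Cv_n$$

*for every distribution $F$ and all $\beta>0$, $\tau<\kappa$, and $M\ge1$.*

(b) *If $\tau<\kappa$, $M\ge M_0$, and Condition E(2) holds, then $R_n\ge c\min(n^{-1/(\tau+q)},v_n)$. Hence $\tilde x$ attains the minimax rate when $q\ge2+\kappa-\tau$.*

Part (a) needs neither a density nor a moment. Both halves of Condition R, on the other hand, are needed.

**Theorem 4.** *Let the errors be normal, $\tau<\kappa$, and $M\ge M_0$. If either inequality of Condition R is deleted from the definition of $\Theta$, the minimax risk is of order $(\log n/n)^{1/(2+\kappa)}$.*

**Example 2.** Let $f(y)$ be proportional to $(1+y)^{\alpha'-1}(1-y)^{\alpha-1}$ on $(-1,1)$, with $\alpha,\alpha'\ge1$, and put $\alpha_0=\min(\alpha,\alpha')$. By Lemma 2 below, $p(u)\asymp u^\alpha$ as $u\to0$. The order of $H^2(s)$ is $s^{\alpha_0}$, $s^2\log(1/s)$, or $s^2$ according as $\alpha_0<2$, $\alpha_0=2$, or $\alpha_0>2$; compare [14, Chap. VI]. Therefore

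$$u_n\asymp n^{-1/(\tau+\alpha)},\qquad s_n\asymp\begin{cases}\{n(\log n)^{\alpha_0-1}\}^{-1/(\kappa+\alpha_0)},&\alpha_0<2,\\ \{n(\log n)^2\}^{-1/(\kappa+2)},&\alpha_0=2,\\ (n\log n)^{-1/(\kappa+2)},&\alpha_0>2.\end{cases}$$

For symmetric errors of this family, in the setting of Theorem 2, the best observed point attains the minimax rate exactly when

$$\alpha<2+d/\beta-\tau.$$

This always includes uniform errors. For $d=4$, $\beta=1$, $\tau=2$, and $\alpha=3$, the minimax rate is $n^{-1/5}$. The Fisher information is finite in that case, so the rate of pointwise estimation is only $n^{-1/6}$.

*Remark 1.* For normal errors $\log(1/p(u))\asymp u^{-2}$, so $u_N\asymp(\log N)^{-1/2}$ for large $N$. For double exponential errors $p$ vanishes near zero, so the loss in Theorem 1 stays bounded away from zero however $r$ is chosen. Within the log-concave family, Theorem 1 thus replaces the upper bounds of [5, Theorem 1] by exact orders, and it allows $r$ to grow with $n$.

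*Remark 2.* Condition E(2) holds if $f$ is positive and absolutely continuous with $\int|f'/f|^qf<\infty$. Indeed, $(f^{1/2})'\in L_2$ gives $H(b)\le Cb$, and $(f^{1/q})'\in L_q$ gives $\|f^{1/q}(\cdot+b)-f^{1/q}\|_q\le Cb$. Where $\ell(b,y)>t$, the last difference is at least $(1-e^{-t/q})f^{1/q}(y)$ in absolute value. So the one estimator $\tilde x$ is rate optimal for normal, double exponential, logistic, Student, and Cauchy errors.

## 3. Tails and Shifts of the Error Distribution

Three lemmas are used in Section 5. For any $F$, the function $G(t)=E\tanh(t+\varepsilon)$ has a continuous derivative with values in $(0,1]$, and it has a unique zero.

**Lemma 1.** *For any density $f$, we have $H(s)\ge cs$ for $0\le s\le1$. Moreover, for $L\ge1$ and $b\ge0$,*

$$E\exp\{\min(L\ell(b,\varepsilon),1)\}\le1+24L^2H^2(b).$$

*Proof.* The first claim follows from $G(s)-G(0)\le\int|f(y-s)-f(y)|\,dy\le2H(s)$.

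For the second, put $\ell=\ell(b,\varepsilon)$ and $\zeta=1-e^{-\ell/2}$. Then $E\zeta=H^2(b)/2$ and $E\zeta^2\le H^2(b)$, so it suffices to show that

$$\exp\{\min(L\ell,1)\}\le1+2L\zeta+3e^2L^2\zeta^2.$$

If $L\ell\le1$, this is Taylor's formula for $(1-\zeta)^{-2L}$, whose second derivative is at most $6e^2L^2$ on this range. If $L\ell>1$, then $L\zeta\ge1/3$ and the right side exceeds $e$. ∎

We use Prékopa's theorem [19], which states that marginals of log-concave functions are log-concave. In particular, $S$ is log-concave when $f$ is.

**Lemma 2.** *Let $f$ be log-concave.*

(a) *$H$ is nondecreasing on $[0,\infty)$. For $L\ge1$ and $b\ge0$, we have $L\ell(b,y)\le\ell(Lb,y)$ and $P(\ell(b,\varepsilon)>1)\le p(b)$.*

(b) *Under Condition E(1), one of two cases holds. Either $w<\infty$, $p(u)\asymp S(w-u)$, and $p(2u)\le Cp(u)$ for all $u>0$; or $p(u)=O(u^j)$ as $u\to0$ for every $j$.*

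*Proof.* (a) The function $1-H^2(s)/2=\int\sqrt{f(y)f(y+s)}\,dy$ is even and log-concave, which gives the first claim. The second holds because $\ell(\cdot,y)$ is convex and vanishes at zero. Finally, $\ell(b,\cdot)$ is nondecreasing. So $\ell(b,t)>1$ implies $f(y+b)\le f(y)/e$ for all $y\ge t$. Integration gives $S(t)\le p(b)$. Take the supremum over such $t$.

(b) We use the standard descriptions of the three domains of attraction [11, Chap. 1]. The Fréchet domain is excluded because $F$ has all moments.

In the Weibull domain, $w<\infty$ and $S(w-y)$ varies regularly as $y\downarrow0$. Hence $S(w-y/2)\ge cS(w-y)$ for all $y>0$. Clearly $p(u)\ge S(w-u)$. Conversely, suppose that $S(w-y+u)\le S(w-y)/2$ and $y\ge2u$. Log-concavity gives $S(w-y/2)\le2^{-y/(2u)}S(w-y)$, so $y\le Cu$. Thus $p(u)\le S(w-Cu)\le C'S(w-u)$, and the first case holds.

In the Gumbel domain, $U(2N)-U(N)$ varies slowly, where $U(N)=F^{-1}(1-1/N)$. Suppose that $S(t)=1/N$ and $S(t+u)\le S(t)/2$. Then $1/N\le2u\sup f$, so $N$ is large when $u$ is small. Hence $u\ge U(2N)-U(N)\ge N^{-1/j}$, that is, $S(t)\le u^j$. ∎

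For log-concave $f$, the function $H$ is continuous and monotone, with $H^2\le2$. Together with Lemma 1 and $p\le1$, this gives

$$ns_n^\kappa H^2(s_n\log n)=\log n,\qquad n^{-1/\kappa}\le s_n\le Cv_n,\qquad u_n\ge n^{-1/\tau}.\tag{1}$$

Call $T:\mathbb R^m\to\mathbb R$ a *location statistic* if it is nondecreasing in each argument and $T(y_1+t,\dots,y_m+t)=T(y)+t$. Such a statistic satisfies $|T(y)-T(y')|\le\|y-y'\|_\infty$. The next construction follows Huber [13]; in part (a) it uses the bounded test function of Baraud and Birgé [2].

**Lemma 3.** (a) *If $f$ is log-concave and $0<2s$ is less than the length of its support, there is a location statistic with*

$$P(|T(\varepsilon_1,\dots,\varepsilon_m)|>s)\le2\exp\{-mH^2(s)/64\}.$$

(b) *The root $T$ of $\sum_i\tanh(y_i-T)=0$ is a location statistic. For any $F$ there are $t_0$ and $c>0$ such that*

$$P(|T(\varepsilon_1,\dots,\varepsilon_m)-t_0|>s)\le2e^{-cms^2},\qquad 0<s\le1.$$

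*Proof.* (a) Let $a=\sqrt{f(\cdot-s)}$, $b=\sqrt{f(\cdot+s)}$, and $\psi=(a-b)/(a+b)$ on the interval where $a+b>0$. Extend $\psi$ by $-1$ on the left and by $1$ on the right. It is nondecreasing by log-concavity. We have $\int(a^2-b^2)=0$ and

$$b^2\psi-\frac{a^2-b^2}4=-\frac{(a-b)^2(a+3b)}{4(a+b)}\le-\frac{(a-b)^2}4.$$

Hence $E\psi(\varepsilon-s)\le-H^2(2s)/4$. Also $E\psi^2(\varepsilon-s)\le H^2(2s)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, it follows that $Ee^{\psi(\varepsilon-s)/8}\le1-H^2(2s)/64$. Exchanging $a$ and $b$ gives the same bound for $Ee^{-\psi(\varepsilon+s)/8}$.

In particular $\psi$ takes both signs, so $T(y)=\sup\{t:\sum_i\psi(y_i-t)>0\}$ is finite. It is a location statistic. The event $T>s$ implies $\sum\psi(\varepsilon_i-s)>0$, and $T<-s$ implies $\sum\psi(\varepsilon_i+s)\le0$. Markov's inequality and $H(2s)\ge H(s)$ complete the proof.

(b) Let $G(-t_0)=0$, and apply Hoeffding's inequality to $\sum_i\tanh(\varepsilon_i-t_0\mp s)$. ∎

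## 4. Discussion

The following argument is heuristic, and the proofs do not rely on it. Suppose the target loss is $\Delta$. Smoothness allows observations to be pooled over cells of volume $\Delta^\kappa$. The set $\{g\le\Delta\}$ has volume about $\Delta^\tau$, so it has room for $K=\Delta^{\tau-\kappa}$ cells. Imagine that half of these cells, chosen at random, are raised by $\Delta$.

To estimate $\theta$, one must decide whether a typical cell is raised. To maximize $\theta$, one need only find a single cell that is very probably raised. The relevant quantity is therefore the largest of the $K$ log-likelihood ratios.

Each of these is a sum of about $n\Delta^\kappa$ terms, and a sum can be large in two ways (Nagaev [17]). One term may be large, which happens in some cell once $n\Delta^\tau p(\Delta)\ge1$. This gives $u_n$. Alternatively, many small terms may accumulate. For normal errors the largest sum is then about $(n\Delta^{\kappa+2}\log K)^{1/2}$, which is of order one when $\Delta\asymp v_n$. Theorem 2 says that under Condition E(1) no mixture of the two effects does better.

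At this resolution the standard error of a cell mean exceeds $\Delta$ by a factor $\sqrt{\log n}$. We nevertheless sample $\hat x$ from the density proportional to $\exp(\hat\theta/\Delta)$. If the error of $\hat\theta(x)$ has the same distribution at every $x$, its effect averages out over the many cells and cancels in the normalization.

Two of the tools are borrowed from other subjects. The averaging step is the second moment argument for the high-temperature phase of Derrida's random energy model [8]. Sampling from exponential weights, and bounding a log-likelihood ratio outside a rare event, are both familiar in differential privacy [10].

Several questions remain open. Theorems 2–4 do not cover $\tau\ge\kappa$. We do not know whether the choice between $u_n$ and $s_n$ can be made from the data. Our lower bounds concern the loss $g(\hat x)$. If $g(x)\ge c|x-x_0|^\rho$, the upper bounds transfer to $E|\hat x-x_0|^\rho$, but we do not claim optimality for that loss. Finally, the results are statements about rates, and no simulation study has been made.

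## 5. Proofs of the Theorems

We write $L=\log n$. The upper inequality in Condition R holds for all $z>0$, because $M\ge1$. Splitting the range of $z$ into intervals of length $\delta$ therefore gives

$$\int z^j2^{-z/\delta}\,dV(z)\le C\delta^{\tau+j},\qquad j=0,1,\quad\delta>0,\tag{2}$$

where $C$ depends only on $\tau$ and $M$.

### 5.1. The Best $r$ Points

*Proof of Theorem 1.* Subtract a constant so that $\theta^*=0$, and note that $0\le g\le2M$. For $t<w$, let $\delta(t)$ be the smaller of $1$ and $\min\{u>0:S(t+u)\le S(t)/2\}$. We first show that

$$\int z^jS(t+z)\,dV(z)\asymp S(t)\delta(t)^{\tau+j},\qquad j=0,1.\tag{3}$$

Write $\delta=\delta(t)$. For $z\le\delta$ we have $S(t+z)\ge S(t)/2$. With $c_0=(2M^2)^{-1/\tau}$, Condition R gives $V(\delta)-V(c_0\delta)\ge\delta^\tau/(2M)$. This proves the lower bound. If $\delta<1$, log-concavity gives $S(t+z)\le2^{1-z/\delta}S(t)$ for $z\ge0$, and (2) proves the upper bound. If $\delta=1$, the upper bound follows from $g\le2M$.

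Let $Q(t)=P(Y_1>t)$, which is the integral in (3) with $j=0$. Put $N=n/r$ and $u=u_N$.

Suppose that $\delta(t)>2u$. The ratio $S(t'+2u)/S(t')$ is nonincreasing in $t'$ and exceeds $1/2$ at $t'=t$. Hence $S(t)\ge p(2u)\ge N^{-1}(2u)^{-\tau}$, and (3) gives $NQ(t)\ge c(\delta(t)/u)^\tau$.

Suppose instead that $\delta(t)<u/2$. Then $S(t)\le p(u/2)<N^{-1}(u/2)^{-\tau}$, so $NQ(t)\le C(\delta(t)/u)^\tau$. In all cases,

$$c\min\{1,(NQ(t))^{1/\tau}\}\le\delta(t)/u\le C\max\{1,(NQ(t))^{1/\tau}\}.\tag{4}$$

Let $Y'$ be the $r$th largest of $Y_2,\dots,Y_n$. The first observation is among the best $r$ exactly when $Y_1>Y'$. By symmetry and (3), the average in the theorem equals

$$N\,E\int zS(Y'+z)\,dV(z)\asymp E[W\delta(Y')],\qquad W=NQ(Y').$$

Since $Q(Y')$ has the beta distribution with parameters $r$ and $n-r$, we have $EW=1$ and $EW^j\le j!$ for every positive integer $j$. The upper bound now follows from (4). So does the lower bound, because $E[W;W\ge1/2]\ge1/2$. ∎

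### 5.2. A Smoother with Identically Distributed Errors

We turn a location statistic $T$ into a local polynomial estimator by fitting on separate blocks, in the manner of Brown and Mood [3].

Fix a degree $k$, and let $D$ be the dimension of the space of polynomials of degree at most $k$ on $\mathbb R^d$. Choose $D$ points of $(0,1)^d$ at which interpolation by such polynomials is unique, and let $P_1,\dots,P_D$ be the Lagrange basis. Around these points choose disjoint closed cubes $B_1,\dots,B_D\subset I$ of a common side $\gamma$, so small that

$$\sum_l|P_l(z)-1\{l=j\}|\le\tfrac12\qquad\text{for }z\in B_j.\tag{5}$$

For $a\in\mathbb R^D$ write $P_a=\sum_la_lP_l$. Given points $z_{ji}\in B_j$ and responses $y_{ji}$, for $j\le D$ and $i\le m$, consider the equations

$$T\big((y_{ji}-P_a(z_{ji}))_{i\le m}\big)=0,\qquad j=1,\dots,D.$$

Their solutions are the fixed points of the map whose $j$th coordinate is $T((y_{ji}-P_a(z_{ji})+a_j)_{i\le m})$. By (5), this map contracts the supremum norm by the factor $1/2$. There is therefore a unique solution $\hat a(y)$, and

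$$\|\hat a(y)-\hat a(y')\|_\infty\le2\|y-y'\|_\infty,\qquad\|\hat a(y)\|_\infty\le2\max_j|T((y_{ji})_{i\le m})|.\tag{6}$$

By uniqueness, adding a polynomial of degree at most $k$ to the responses adds the same polynomial to $P_{\hat a}$.

For $h\le1/2$ and $x\in I$, let $A_x(z)=x+h(\pm z_1,\dots,\pm z_d)$, where the $l$th sign is positive exactly when $x_l\le1/2$. Then $A_x(I)\subset I$. Put

$$m=\lfloor n(\gamma h/2)^d/2\rfloor,$$

and assume $m\ge1$. Let $\mathcal E$ be the event that every cube of the regular grid of mesh $\gamma h/2$ that lies in $I$ contains at least $m$ design points. By Chernoff's bound, $P(\mathcal E^c)\le ne^{-m/4}$.

On $\mathcal E$, each $A_x(B_j)$ contains at least $m$ design points. Take the first $m$ of them, map them back by $A_x^{-1}$, fit their responses as above, and set $\hat\theta(x)=P_{\hat a}(0)$. Off $\mathcal E$, set $\hat\theta\equiv0$.

**Lemma 4.** *Let $\|\theta\|_\beta\le M$ and $k=\lceil\beta\rceil-1$. Suppose that $P(|T(\varepsilon_1,\dots,\varepsilon_m)-t_0|>s)\le\eta$. Then, on an extension of the probability space, there is a random field $\xi$ with the following properties.*

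(i) *$|\xi|\le C_1s$ everywhere, where $C_1=2\sum_l|P_l(0)|$.*

(ii) *The distribution of $\xi(x)$ does not depend on $x$, and $\xi(x)$ and $\xi(x')$ are independent if $\|x-x'\|_\infty>2h$.*

(iii) *With probability at least $1-ne^{-m/4}-n^{2d}\eta$,*

$$\sup_x|\hat\theta(x)-\theta(x)-t_0-\xi(x)|\le Ch^\beta.$$

*Proof.* Extend $(X_i,\varepsilon_i)$ to an infinite i.i.d. sequence. Let $\xi_0(x)$ be the fitted value obtained from the first $m$ points of this sequence in each $A_x(B_j)$, with responses $\varepsilon_i-t_0$. Let $\xi(x)$ be $\xi_0(x)$ truncated to $[-C_1s,C_1s]$. The subsequences that fall in disjoint sets are independent i.i.d. sequences, and the rescaled points are uniform on the $B_j$. This proves (i) and (ii).

Given $X_1,\dots,X_n$, boxes with sides parallel to the axes cut out at most $n^{2d}$ nonempty subsets of the design. So, outside an event of probability $n^{2d}\eta$, we have $|T-t_0|\le s$ for the first $m$ errors of every such subset with at least $m$ elements. If $\mathcal E$ also occurs, the second inequality in (6) gives $\xi=\xi_0$ everywhere.

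By Taylor's theorem, $\theta(A_x(z))$ is within $Ch^\beta$ of a polynomial in $z$ of degree at most $k$ with constant term $\theta(x)$. Polynomial equivariance and the first inequality in (6) now give (iii). ∎

### 5.3. Selection by Exponential Weights

For $\Delta>0$, let $\pi$ be the probability density on $I$ proportional to $\exp(\hat\theta/\Delta)$. A point drawn from $\pi$ has risk $E\int g\pi$. The next lemma shows that this risk can be smaller than the uniform error bound for $\hat\theta$ by a factor $\log n$.

**Lemma 5.** *Let $\tau<\kappa$, $k=\lceil\beta\rceil-1$, and $n^{-1/\kappa}\le e_n=O(v_n)$. Suppose that $h^\beta\asymp e_n$, that $m\ge4(1+1/\kappa)L$, and that for some $t_0$ and some constant $A$,*

$$P(|T(\varepsilon_1,\dots,\varepsilon_m)-t_0|>Ae_nL)\le n^{-2d-1/\kappa}.$$

*Then there is a constant $A'$ such that, for $A'e_n\le\Delta\le2A'e_n$ and all $\theta\in\Theta$,*

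$$E\int g\pi\le Ce_n,\qquad P\big(\sup\pi>Ce_n^{-(\kappa+\tau)/2}\big)\le2e_n.$$

*Proof.* Let $\nu$ be the probability density proportional to $e^{-g/\Delta}$. Condition R gives $\int e^{-g/\Delta}\ge\Delta^\tau/(eM)$. With (2), this yields

$$\sup\nu\le C\Delta^{-\tau},\qquad\int g\nu\le C\Delta.\tag{7}$$

Apply Lemma 4 with $s=Ae_nL$, and put

$$W(x)=\frac{e^{\xi(x)/\Delta}}{Ee^{\xi(x)/\Delta}},\qquad\bar W=\int W\nu,\qquad\Gamma=e^{2C_1s/\Delta}\le n^{2C_1A/A'}.$$

Since $e_n\le n^{-1/(2+\kappa)}$ for large $n$, we can choose $A'$ so that $\Gamma^2\le e_n^{-(\kappa-\tau)}$.

The denominator of $W(x)$ does not depend on $x$, and $h^\beta/\Delta$ is bounded. Therefore, on the event in Lemma 4(iii), which has probability at least $1-2e_n$,

$$\pi\le C\,W\nu/\bar W.\tag{8}$$

We always have $W\le\Gamma$ and $W/\bar W\le\Gamma$. Thus (7) and (8) give the bound on $\sup\pi$.

Next, $E\bar W=1$ and $EW(x)^2\le\Gamma$. By Lemma 4(ii) and (7),

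$$\operatorname{Var}\bar W\le\Gamma\iint_{\|x-x'\|_\infty\le2h}\nu(x)\nu(x')\,dx\,dx'\le C\Gamma h^d\Delta^{-\tau}\le C\Gamma e_n^{\kappa-\tau}.$$

Split according to whether $\bar W\ge1/2$, and use Chebyshev's inequality:

$$E\,\frac{\int gW\nu}{\bar W}\le\big\{2+\Gamma P(\bar W<\tfrac12)\big\}\int g\nu\le C\Delta\,(1+\Gamma^2e_n^{\kappa-\tau})\le Ce_n.$$

The event on which (8) fails adds at most $4Me_n$ to the risk. ∎

*Proof of the upper bound in Theorem 2.* Theorem 1 gives $R_n\le Cu_n$. For the other rate, take $e_n=s_n$ and $h^\beta=A_0s_n$, and use the statistic of Lemma 3(a) with $s=s_nL$, which tends to zero. By (1),

$$2m\ge mH^2(s_nL)\ge cA_0^\kappa L.$$

If the constant $A_0$ is large, the hypotheses of Lemma 5 hold with $A=1$ and $t_0=0$. Hence $R_n\le Cs_n$. ∎

*Proof of Theorem 3(a).* Split the sample into two halves. From the first half, using the statistic of Lemma 3(b), construct $\pi$ for every degree $k\le L$ and all $h,\Delta\in\{2^{-j}:1\le j\le\log_2n\}$ for which $m\ge1$. Add the uniform density. This gives $O(L^3)$ candidates.

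We choose among them by a lower confidence bound, a standard device. Let $\hat G(\pi)$ be the average of $\pi(X_i)\tanh Y_i$ over the second half. Put

$$\eta_\pi=L^2\sup\pi/n,\qquad\operatorname{pen}(\pi)=\sqrt{\eta_\pi}+\eta_\pi.$$

Let $\tilde\pi$ maximize $\hat G(\pi)-\operatorname{pen}(\pi)$, and draw $\tilde x$ from $\tilde\pi$.

Given the first half, each term of $\hat G(\pi)$ has mean $\int G(\theta)\pi$. Both its absolute value and its variance are at most $\sup\pi$. By Bernstein's inequality, outside an event of probability $CL^3e^{-cL^2}$ we have $|\hat G(\pi)-\int G(\theta)\pi|\le\operatorname{pen}(\pi)$ for all candidates. Since $c\le G'\le1$ on $[-M,M]$, every candidate $\pi$ then satisfies

$$c\int g\tilde\pi\le G(\theta^*)-\int G(\theta)\tilde\pi\le\int g\pi+2\operatorname{pen}(\pi).\tag{9}$$

Take $k=\lceil\beta\rceil-1$ and a grid value of $h$ with $h^\beta\asymp v_n$. Then $m\asymp(v_n^2L)^{-1}$, so $m(Av_nL)^2\asymp A^2L$. For large $A$, Lemma 3(b) shows that Lemma 5 applies to the first half with $e_n=v_n$. For a suitable grid value of $\Delta$, the resulting candidate has $E\int g\pi\le Cv_n$. With probability at least $1-2v_n$ it also has

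$$\eta_\pi\le CL^2v_n^{-(\kappa+\tau)/2}/n=CL^3v_n^{2+(\kappa-\tau)/2}=o(v_n^2).$$

Take expectations in (9), and bound the loss by $2M$ on the exceptional events. ∎

### 5.4. Lower Bounds

Let $\rho=d/\tau$, so that $\rho>\beta$. Fix $\varphi:\mathbb R^d\to[0,1]$, supported in $(0,1)^d$, with $\|\varphi\|_\beta<\infty$. We take $\varphi(x)=1-|x-x^\circ|^\rho$ near the center $x^\circ$ of the cube, and $\varphi<1$ except at $x^\circ$.

For small $\Delta$ put $h=\Delta^{1/\beta}$ and $J=\lfloor\Delta^{1/\rho}/h\rfloor$. Divide $[0,Jh]^d$ into $K=J^d$ cells of side $h$, with lower corners $x^{(j)}$. Then $K\le\Delta^{\tau-\kappa}$, $Kh^d\asymp\Delta^\tau$, and $K\to\infty$ as $\Delta\to0$. For $\omega\in\{0,1\}^K$ define

$$\theta_\omega(x)=-\sum_{l=1}^d(x_l-Jh)_+^\rho+\Delta\sum_{j=1}^K\omega_j\,\varphi\Big(\frac{x-x^{(j)}}h\Big).\tag{10}$$

Since $\rho>\beta$, $\Delta=h^\beta$, and the bumps have disjoint supports, $\|\theta_\omega\|_\beta$ is bounded in terms of $d,\beta,\tau$.

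If $|\omega|=\sum_j\omega_j\ge1$, the maximum of $\theta_\omega$ is $\Delta$, and

$$V(z)\asymp|\omega|h^d(z/\Delta)^\tau,\qquad0<z<\Delta.\tag{11}$$

For $\Delta\le z\le1$, the set $\{g\le z\}$ contains a cube of side $\min\{1,Jh+((z-\Delta)/d)^{1/\rho}\}$ and lies in a cube of side $Jh+(z-\Delta)^{1/\rho}$. Both sides are of order $z^{1/\rho}$, so $V(z)\asymp z^\tau$. Thus, for a suitable $M_0$, we have $\theta_\omega\in\Theta$ whenever $|\omega|\ge K/4$ and $M\ge M_0$.

Let the $\omega_j$ be independent Bernoulli variables with mean $\lambda$. For $X_i$ in cell $j$, put $b_i=\Delta\varphi((X_i-x^{(j)})/h)\in[0,\Delta]$. The posterior odds of $\omega_j=1$ are $\lambda e^{\Lambda_j}/(1-\lambda)$, where

$$\Lambda_j=\sum_{X_i\in\text{cell }j}\log\frac{f(Y_i-b_i)}{f(Y_i)}.$$

Given $\omega_j=1$, the terms of this sum are $\ell(b_i,\varepsilon_i)$. Write $P_1(\Lambda>B)$ for the conditional probability that $\Lambda_j>B$. It does not depend on $j$.

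For any estimator $\hat x$, let $\hat\jmath$ be the index of the cell containing it, with $\hat\jmath=1$ if there is none. If $\omega\ne0$ and $\omega_{\hat\jmath}=0$, the loss is at least $\Delta$. Separate the cases $\Lambda_{\hat\jmath}>B$ and $\Lambda_{\hat\jmath}\le B$, and in the second case condition on the data and the randomization. This gives

$$P(\omega_{\hat\jmath}=1)\le K\lambda\,P_1(\Lambda>B)+\frac{\lambda e^B}{1-\lambda}\,P(\omega_{\hat\jmath}=0).\tag{12}$$

**Lemma 6.** *Let $\tau<\kappa$ and $M\ge M_0$, and let $\Delta=\Delta_n$ lie between two negative powers of $n$. Suppose that for all $0\le b\le\Delta$,*

(i) $n\Delta^\kappa\big[E\exp\{\min(L\ell(b,\varepsilon),1)\}-1\big]\le CL$;

(ii) $n\Delta^\tau P(\ell(b,\varepsilon)>1)\le1$;

(iii) $n\Delta^\tau P(\ell(b,\varepsilon)>1/L)\le L^C$.

*Then $R_n\ge c\Delta$.*

*Proof.* Given $\omega_j=1$, write $\Lambda_j=\sum_{i=1}^n\ell_i$, where $\ell_i=\ell(b_i,\varepsilon_i)$ if $X_i$ is in cell $j$ and $\ell_i=0$ otherwise. The $\ell_i$ are i.i.d., and the cell has probability $\Delta^\kappa$. If $\Lambda_j>B$, at least one of the following occurs:

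- some $\ell_i$ exceeds $1$;
- at least two of the $\ell_i$ exceed $1/L$;
- $\sum_i\min(L\ell_i,1)>(B-1)L$.

By (ii), the first event has probability at most $\Delta^{\kappa-\tau}$. By (iii), the second has probability at most $(\Delta^{\kappa-\tau}L^C)^2$. By (i) and Markov's inequality, the third has probability at most $n^{C+1-B}$. Since $K\le\Delta^{\tau-\kappa}$, a large constant $B$ gives

$$KP_1(\Lambda>B)\le1+\Delta^{\kappa-\tau}L^{2C}+Kn^{C+1-B}=1+o(1).$$

With $\lambda=1/2$, inequality (12) yields $P(\omega_{\hat\jmath}=0)\ge(1/2-o(1))/(1+e^B)$. Consequently,

$$\sup_{\theta\in\Theta}E\,g(\hat x)\ge\Delta\{P(\omega_{\hat\jmath}=0)-P(|\omega|<K/4)\}\ge c\Delta.\qquad∎$$

*Proof of the lower bound in Theorem 2.* Take $\Delta=\min(u_n,s_n)/2$. By (1), it lies between two negative powers of $n$. Lemma 2(a), followed by Lemma 1 with multiplier $1$ and shift $Lb$, gives

$$E\exp\{\min(L\ell(b,\varepsilon),1)\}\le E\exp\{\min(\ell(Lb,\varepsilon),1)\}\le1+24H^2(L\Delta).$$

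So (i) holds because $\Delta<s_n$. Condition (ii) holds because $P(\ell(b,\varepsilon)>1)\le p(\Delta)$ and $\Delta<u_n$.

For (iii), Lemma 2(a) gives $P(\ell(b,\varepsilon)>1/L)\le p(L\Delta)$. In the first case of Lemma 2(b), this is at most $L^Cp(\Delta)$. In the second case it is $O(1/n)$. Either way (iii) holds, and Lemma 6 applies.

The last sentence of the theorem follows from Theorem 1 with $r=1$. ∎

*Remark 3.* The domain of attraction was used only for (iii). With $\Delta=\min(u_n/L,s_n)/2$, that condition holds for every log-concave density. So without the assumption on the domain of attraction, $\min(u_n,s_n)$ still gives $R_n$ to within a factor $O(\log n)$.

*Proof of Theorem 3(b).* Take $\Delta=c\min(n^{-1/(\tau+q)},v_n)$. By Lemma 1, the left side of (i) is at most $Cn\Delta^{\kappa+2}L^2\le CL$. Condition E(2) gives (ii) when $c$ is small, and it bounds the left side of (iii) by $L^q$. Apply Lemma 6. ∎

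*Proof of Theorem 4.* Put $e_n=(L/n)^{1/(2+\kappa)}$. Use Lemmas 3(b) and 4 with $h^\beta=e_n$ and with $s$ a large multiple of $e_n$. They give $\sup|\hat\theta-\theta-t_0|\le Ce_n$ with probability $1-O(1/n)$. Maximizing $\hat\theta$ over a sufficiently fine grid proves the upper bound.

For the lower bound, let $\Delta=c_1e_n$ with $c_1\le1$. If only the upper inequality of Condition R is kept, use (10) with $\lambda=K^{-1/2}$. Every $\theta_\omega$ with $\omega\ne0$ then belongs to the class. If only the lower inequality is kept, delete the first sum in (10), and take $J=\lfloor1/h\rfloor$ and $\lambda=\Delta^\tau$. Now $V(z)=1$ for $z\ge\Delta$, so by (11), $\theta_\omega$ belongs to the class when $|\omega|\ge K\lambda/2$.

In both cases $K\lambda\to\infty$, so the prior probability that $\omega\ne0$ and $\theta_\omega$ is in the class tends to one. Also $K\le n$, and $\lambda$ is bounded by a negative power of $n$ that does not depend on $c_1$.

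Choose an integer $j$ with $n^2\lambda^j\to0$. For normal errors of variance $\sigma^2$, we have $Ee^{j\ell(b,\varepsilon)}=\exp\{j(j+1)b^2/(2\sigma^2)\}$. Hence, for small $c_1$,

$$E_1e^{j\Lambda}\le\exp(C_jn\Delta^{\kappa+2})\le n.$$

With $B=\log(1/\lambda)$, it follows that $KP_1(\Lambda>B)\le n^2\lambda^j\to0$. By (12), $P(\omega_{\hat\jmath}=0)\ge1/2-o(1)$, and the risk is at least $c\Delta$. ∎
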